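\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{url}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof }}{\hfill$\rule{2mm}{3mm}$\par\medskip}
\newcommand{\xhdr}[1]{\paragraph{\bf #1}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}

\title{On Characterizing Optimal Allocations of\\ Uncertain Outcomes with a Single Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A policy that spreads a fixed expected amount of harm over a population gives each person a probability $p_i$ of being harmed, and under \emph{probability weighting} its perceived cost is $\sum_i w(p_i)$. Heidari, Barocas, Kleinberg and Levy showed that if $w$ is strictly concave up to a point $\ell$ and strictly convex beyond it, then a cost-minimizing policy has two properties: at most one probability lies in $(0,\ell)$, and all probabilities in $[\ell,1]$ are equal. The proofs known to us use a separate argument for each property. We obtain both from one transfer of probability and one inequality, with no lemmas. Whichever property fails, a little probability can be moved to a place nearer $\ell$, where it costs less. The companion theorem on maximizing perceived benefit, under the same assumptions on $w$, follows by a change of variables.
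\end{abstract}

\section{Introduction}

Public decisions often fix how many people will bear a burden while leaving open who they will be. A draft lottery can expose many people to a small risk or a few people to a large one, with the same expected number of inductees. \citet{heidari2021} proposed comparing such policies by their \emph{perceived} harm $\sum_i w(p_i)$, where $p_i$ is the risk borne by individual $i$. The weighting function $w$ is strictly concave below an inflection point $\ell$ and strictly convex above it.

Their main theorem describes the policies that minimize this sum. At most one person has a risk strictly between $0$ and $\ell$, and everyone whose risk is at least $\ell$ has the same risk. An optimal policy is thus an equal lottery among some of the population, with at most one further person at risk.

\xhdr{Two conclusions, one reason}
The first conclusion says that small risks are concentrated, and the second that large risks are shared. These look like opposite effects, and they are usually proved by opposite operations: one pulls two probabilities apart, and the other pushes two together. We show that they can be treated as the same operation.

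\xhdr{A stylized example}
Picture individual $i$ as a column of height $p_i$. A thin slice at height $x$ costs $w'(x)$ per unit of thickness, and this price falls as $x$ approaches $\ell$ from either side. Suppose that $\ell=0.37$. Given two columns of height $0.2$, take a slice off one and put it on the other. The slice rises from just below $0.2$ to just above it. Given columns of heights $0.6$ and $0.4$, take a slice off the first and put it on the second. The slice drops from just below $0.6$ to just above $0.4$. Each time \emph{the slice has moved toward $\ell$}, so it has become cheaper. Our proof is this observation in symbols.

\xhdr{Plan for the remainder of the paper}
Section~\ref{sec:pw} reviews the weighting function and earlier proofs, and Section~\ref{sec:model} states the optimization problem. Section~\ref{sec:harm} proves the theorem on harms, and Section~\ref{sec:benefit} deduces the theorem on benefits. Section~\ref{sec:conclusion} concludes.

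\section{Probability Weighting}\label{sec:pw}

\xhdr{The shape of the weighting function}
We call $w:[0,1]\to\mathbb{R}$ \emph{inverse S-shaped} with inflection point $\ell\in(0,1)$ if it is continuous on $[0,1]$, differentiable on $(0,1)$, strictly concave on $[0,\ell]$, and strictly convex on $[\ell,1]$. This covers the functions considered by \citet{heidari2021}, who assume that $w$ and $w'$ are continuous and state strictness in their Lemmas~1--4. The standard example is the function $w(p)=\exp(-(-\ln p)^\alpha)$ of \citet{prelec1998}, with $0<\alpha<1$ and $\ell=1/e$.

For such a function, $w'$ strictly decreases on $(0,\ell)$ and strictly increases on $(\ell,1)$. In other words, for $x,y\in(0,1)$,
\begin{equation}\label{eq:valley}
w'(x)<w'(y)\qquad\text{whenever $x$ lies strictly between $y$ and $\ell$.}
\end{equation}

\xhdr{Prior work on sums with one inflection point}
The closest work is that of \citet{heidari2021}, to whom Theorems~\ref{thm:harm} and~\ref{thm:benefit} below are due. For harms, they study two auxiliary optimization problems, one on each side of $\ell$. On the concave side they spread two probabilities until one reaches $0$ or $\ell$, and on the convex side they average two probabilities. For benefits, they repeat the argument with two more lemmas.

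The underlying mathematics is older. Economists have studied the division of a budget among activities with S-shaped returns \citep{ginsberg1974,bobtcheff2008}. The usual calculus approach to that problem combines a first-order condition with a second-order one. In the literature on inequalities, a version for functions on the whole real line is called the ``$n-1$ equal value'' principle (see \citealp{chen2014}). It is usually proved with Karamata's inequality on one side of the inflection point and Jensen's on the other.

The shortest earlier argument we know is the common core of these proofs, and it has two steps. First, if two probabilities $a,b$ lie in $(0,\ell)$, then $\eps\mapsto w(a+\eps)+w(b-\eps)$ is strictly concave near $0$, so it has no minimum at $0$. Second, if two unequal probabilities lie in $[\ell,1]$, then replacing both by their mean lowers the sum, by Jensen's inequality.

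Our tools are also classical. Transfers between two individuals go back at least to \citet{dalton1920}, and comparing marginal costs at an optimum is the idea of Gibbs' lemma (see \citealp{danskin1967}). What we add is the observation that one transfer, justified by the single inequality \eqref{eq:valley}, replaces both steps. We have not seen the proof given this way, though an argument this elementary may have been noticed before.

\section{Behavioral Model}\label{sec:model}

We use the model of \citet{heidari2021} with equal priorities, which is the setting of their two structure theorems. There are $n$ individuals and a total $r\in[0,n]$. An \emph{allocation} is a vector $\vp\in[0,1]^n$ with $\sum_i p_i=r$, and its perceived total is
\[
\sigma(\vp)=\sum_{i=1}^n w(p_i).
\]
Harms call for minimizing $\sigma$ over all allocations, and benefits for maximizing it. An allocation is a \emph{local minimizer} if no sufficiently close allocation has a smaller value of $\sigma$, and local maximizers are defined likewise. Every global optimum is a local one.

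\section{Perceived Harm Minimizing Allocations}\label{sec:harm}

The following is Theorem~1 of \citet{heidari2021}. They state it for global minimizers, and the proof gives local ones at no extra cost.

\begin{theorem}\label{thm:harm}
Let $w$ be inverse S-shaped with inflection point $\ell$, and let the allocation $\vp$ be a local minimizer of $\sigma$. Then
\begin{enumerate}
\item at most one individual $i$ has $0<p_i<\ell$;
\item all individuals $j$ with $p_j\ge\ell$ have the same probability.
\end{enumerate}
\end{theorem}

\begin{proof}
If the conclusion fails, there are individuals $i\ne j$ with
\[
0<p_j\le p_i<\ell\qquad\text{or}\qquad \ell\le p_i<p_j .
\]
Transfer $\eps$ from $j$ to $i$. For all small $\eps>0$, the new probabilities lie in $(0,1)$, and $p_i+\eps$ lies strictly between $p_j-\eps$ and $\ell$. So by \eqref{eq:valley},
\[
\frac{d}{d\eps}\Big[\,w(p_i+\eps)+w(p_j-\eps)\,\Big]=w'(p_i+\eps)-w'(p_j-\eps)<0 .
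\]
As $w$ is continuous, every small transfer strictly lowers $\sigma$, a contradiction.
\end{proof}

The bound on the number of people at risk follows as in \citet{heidari2021}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:harm}, at most $\lceil r/\ell\rceil$ individuals have positive probability, however large $n$ is.
\end{corollary}

\begin{proof}
If $m\ge1$ probabilities are positive, then $m-1$ of them are at least $\ell$ and the remaining one is positive. Hence $(m-1)\ell<r$.
\end{proof}

\subsection{Examples and Discussion}

\xhdr{Why one inequality is enough}
The proof compares marginal costs just \emph{after} the transfer has begun. Comparing them at $\eps=0$ would say nothing about a tie $p_i=p_j<\ell$, which is why the calculus approach needs a second-order condition. It would also need care at $p_j=1$, where Prelec's function has infinite slope. Any small positive $\eps$ breaks the tie and leaves the boundary. Explicitly, ``small'' can be taken to mean $\eps<\min\{p_j,\ell-p_i\}$ when $p_i<\ell$, and $\eps<(p_j-p_i)/2$ when $p_i\ge\ell$.

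\xhdr{Weighting functions with kinks or jumps}
The same transfer works if $w$ is only assumed strictly concave on $[0,\ell]$ and strictly convex on $[\ell,1]$. It removes the slice $[p_j-\eps,p_j]$ and adds the slice $[p_i,p_i+\eps]$. The two slices lie on the same side of $\ell$, and the new one is nearer to $\ell$. Chord slopes strictly decrease from left to right for a strictly concave function, and strictly increase for a strictly convex one. The chord over the new slice therefore has the smaller slope:
\[
w(p_i+\eps)-w(p_i)<w(p_j)-w(p_j-\eps).
\]
So Theorem~\ref{thm:harm} needs neither differentiability nor continuity.

\xhdr{What cannot be dropped}
Strictness cannot simply be omitted, since every allocation is optimal when $w(p)=p$. The exceptional individual is also needed: if $0<r<\ell$, the theorem forces the whole risk $r$ onto one person.

\section{Perceived Benefit Maximizing Allocations}\label{sec:benefit}

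Missing out on a benefit can be regarded as a harm. This turns Theorem~\ref{thm:harm} into Theorem~3 of \citet{heidari2021}.

\begin{theorem}\label{thm:benefit}
Let $w$ be inverse S-shaped with inflection point $\ell$, and let the allocation $\vp$ be a local maximizer of $\sigma$. Then
\begin{enumerate}
\item at most one individual $i$ has $\ell<p_i<1$;
\item all individuals $j$ with $p_j\le\ell$ have the same probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q_i=1-p_i$, and let $v(x)=1-w(1-x)$ be the usual dual weighting function, which is inverse S-shaped with inflection point $1-\ell$. Since $\sum_i v(q_i)=n-\sigma(\vp)$, the vector $\vq$ locally minimizes $\sum_i v(q_i)$ among allocations with total $n-r$. By Theorem~\ref{thm:harm}, at most one $q_i$ lies in $(0,1-\ell)$, and all $q_j\ge1-\ell$ are equal. These are the two claims.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

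For an inverse S-shaped weighting function, both parts of the structure theorem say that an optimal allocation of harm leaves no slice of risk that can be moved toward the inflection point. The earlier two-step argument was already brief, so the gain over it is mainly one of structure: one perturbation and one inequality do the work of two of each. Relative to the proofs of \citet{heidari2021}, all four auxiliary lemmas and the separate argument for benefits also disappear.

As in the original, the conditions are necessary for optimality but not sufficient. They do not say how many people should share the risk. \citet{heidari2021} go on to study that question for Prelec's function with $r=1$, and also consider unequal priorities. We have not revisited those results, and it would be interesting to know whether they admit equally short proofs.

\end{document}
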